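# Counting and sampling long paths in networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network dictionary learning describes a network through the subgraphs that are induced by uniformly random paths with $k$ nodes. The available ways to draw such paths have a cost that grows exponentially with the scale $k$. We determine the true cost, up to logarithmic factors in the exponent, for networks that remain small worlds when $k$ nodes are deleted. If such a network has effective degree $d$, then a convex program gives the logarithm of its number of $k$-paths to within $\widetilde O(k/\sqrt d)$, and we can draw an exactly uniform $k$-path in time $\exp\widetilde O(k/\sqrt d)$. Both results are essentially optimal. Sampling is NP-hard in $d$-regular networks of this type as soon as $k\approx d^{1/2+\epsilon}$, and the exponent $k/\sqrt d$ is necessary under the Satisfiability Hypothesis. The obstacle is community structure: for networks with a spectral gap, we give an exact polynomial-time sampler for all $k$ up to a constant multiple of $d$.

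---

Lyu, Kureh, Vendrow, and Porter [1] proposed to study the mesoscale structure of a network by sampling $k$-paths, recording the subgraphs that they induce, and factoring these subgraphs into 'latent motifs'. A $k$-path is a walk on $k$ distinct nodes. Distinctness matters, because walks with repeated nodes yield motifs that need not occur in the network. To enforce it, they sample $k$-walks [2] and reject those that repeat a node, and they observe that this becomes slow when $k$ is large. Their framework thus raises two questions. At which scales can one sample $k$-paths at all? What part of a network does a long random path see?

In the present paper, we answer both questions for a broad class of networks. We give (1) a formula for the number of $k$-paths, which also describes where they go; (2) exact samplers; and (3) a matching hardness theorem. We discuss prior research in the 'Methods' section. The Supplementary Information (SI) has precise statements and complete proofs.

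### Motivating example: Paths that leave their communities

Join two cliques with $d$ nodes each by a perfect matching, and suppose that $\sqrt{d\log d}\ll k\ll d$. A random $k$-walk almost always stays in one clique. By contrast, a random $k$-path almost always has $(1/2+o(1))k$ nodes in each clique (see Theorem A.1(iii)). As a path uses up the nodes of a community, it loses choices, and leaving eventually becomes worthwhile. In a network with many communities, a typical path tours as many of them as it profitably can. This effect underlies both our formula and our hardness theorem.

### Effective degree and cohesion

Consider a network with $n$ nodes, maximum degree $\Delta$, and leading adjacency eigenvalue $\Lambda$. Its *effective degree* is $d=\Lambda^2/\Delta$. For a regular network, this is the degree.

Informally, a network is *$(k,D)$-cohesive* if its dense parts stay within distance $D$ of each other when one deletes any $k$ nodes. This holds if no such deletion raises the diameter above $D$, however strong the communities are. It also holds for every $k$, with $D=O(\log n)$, if the network has a spectral gap.

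### A counting law for $k$-paths

Give each node $v$ a weight $z_v>0$, and let $\Lambda(z)$ be the leading eigenvalue of the matrix with entries $\sqrt{z_x}\,A(x,y)\sqrt{z_y}$. For cohesive networks with $d\gg D\log n$, we prove that

$$
\log\#\{k\text{-paths}\}=\min_z\Big[k\log\Lambda(z)+\sum_v(z_v-1-\log z_v)\Big]+O(\mathcal E),\qquad \mathcal E:=k\sqrt{\frac{D\log n}{d}}+D\log n .
$$

The minimization is convex in $\log z$. At the minimizer, $1-z_v$ is the density of a random path at $v$. The law holds for $k$ up to a constant multiple of the number of nodes over which the leading eigenvector spreads. For regular networks, this allows $k$ to be linear in $n$, and the law becomes

$$
\#\{k\text{-paths}\}=n\,d^{\,k-1}\prod_{i<k}\Big(1-\frac in\Big)\cdot e^{O(\mathcal E)} .
$$

To this accuracy, a random walk avoids itself as often as $k$ independent uniform nodes do, even when the walk mixes slowly.

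### Exact sampling and its limits

Our proof of the counting law gives an exact sampler with expected running time $e^{O(\mathcal E)}$ (see Theorem A.1). When $D$ is bounded, $n$ is polynomial in $d$, and $k$ is proportional to $d$, this is $\exp O(\sqrt{k\log k})$, rather than exponential in $k$. If the network has a spectral gap, a second sampler takes polynomial time for all $k\le cd$ (see Theorem A.2).

Without a spectral gap, polynomial time is impossible beyond the square-root scale unless $\mathrm{NP}=\mathrm{RP}$. For each $\alpha\in(1/2,1]$, sampling is NP-hard in cohesive $d$-regular networks with $k\asymp d^\alpha$. It is also NP-hard to improve the error term of the counting law by more than a constant factor. Under the randomized Satisfiability Hypothesis [7, 8], no sampler has running time $\exp((k/\sqrt d)^{1-\epsilon})\,n^{O(1)}$ (see Theorem A.3).

### Conclusions and outlook

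The scale $k\approx\sqrt d$ separates two regimes. Below it, paths resemble walks and rejection sampling suffices. Above it, paths redistribute themselves among communities, so their induced subgraphs reflect how those communities are connected. For cohesive networks, the cost of sampling in this second regime is exponential in $k/\sqrt d$, up to logarithmic factors. Our samplers produce independent paths, so they can directly supply the mesoscale patches for the algorithms in [1]. It would be interesting to obtain analogous results for tree motifs.

### Limitations and further discussion

First, our results are asymptotic. We have neither optimized the constants nor run experiments. The bounds are not informative when a few hubs dominate a network and make $d$ small.

Second, the counting law needs some form of cohesion. If many cliques hang from a network by single edges, then a path can use at most two of them, whereas the convex program can use them all. Our first sampler is still exact in this situation, but we do not bound its running time.

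Third, we do not know the optimal running time for networks with a spectral gap when $k\gg d$.

## Methods

### Algorithms for path sampling

Both samplers grow a path one node at a time, as in the method of Rosenbluth and Rosenbluth [9], and then accept or reject it. The first sampler starts from the optimal node weights. It raises the weight of a node whenever the path could have moved to that node but did not. A potential function bounds the importance weight of every possible path. The second sampler solves the convex program again after each step.

We use several ideas from elsewhere. Huber [10] turned an inductive upper bound for permanents into an exact sampler. The reweighting of surviving nodes appears in online rounding [11]. Our lower bound follows the value of a convex program under deletions, in the spirit of Gurvits's capacity method [12]. Similar square-root trade-offs occur in birthday repetition [19] and in mean-field error bounds [20].

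### A comparison with prior research

Color coding [3, 4] approximately counts $k$-paths in any network in time $2^{O(k)}n^{O(1)}$. Koana [5] and Panolan et al. [6] recently reached $2^kn^{O(1)}$. The recent slightly subexponential algorithms for satisfiability also have consequences for path problems [21], but the Satisfiability Hypothesis excludes time $2^{k^{1-\epsilon}}n^{O(1)}$ in general. Dyer, Frieze, and Jerrum [14] gave polynomial-time algorithms when the minimum degree is at least $(1/2+\epsilon)n$.

| Method | Networks | Time, up to $n^{O(1)}$ |
|---|---|---|
| Rejection of walks [1] | $d$-regular, $k\le d/2$ | $\exp O(k^2/d)$ |
| Algebraic counting [5, 6] | All | $2^k$ |
| Theorem A.1 | $(k,D)$-cohesive | $\exp O(\mathcal E)$ |
| Theorem A.2 | Spectral gap, $k\le cd$ | $1$ |

The closest predecessor of our counting law is the entropy formula of Cuckler and Kahn [13] for Hamiltonian cycles in networks with minimum degree at least $n/2$. Pak [15] and Draganić et al. [16] used self-avoidance of random walks to find long paths in rapidly mixing networks. Slade [17] and Dozier [18] studied birthday effects on the hypercube and on regular networks of fixed degree, respectively. We are not aware of an earlier counting law that allows slow mixing and unequal degrees, or of an earlier hardness result at the scale $d^{1/2+\epsilon}$.

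---

# Supplementary Information

In Appendix A, we state our results. In Appendix B, we study the convex program. We give the first sampler in Appendix C and bound its acceptance probability in Appendix D. We treat networks with a spectral gap in Appendix E, and we prove hardness in Appendix F.

## Appendix A. Problem formulation and theoretical results

### A.1. Definitions and notation

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes and adjacency matrix $A$. We write $\|\cdot\|$ for Euclidean and operator norms. Products and functions of vectors are entrywise. Let $S$ be a symmetric matrix with $\|S\|=1$ such that $S(x,y)\ge1/n$ on edges and $S(x,y)=0$ otherwise. The *weight* of a walk $\mathbf x=(x_1,\dots,x_k)$ is $S(\mathbf x)=\prod_{t<k}S(x_t,x_{t+1})$. Define

$$
Z_k=\sum_{k\text{-paths }\mathbf x}S(\mathbf x),\qquad \pi_k(\mathbf x)=S(\mathbf x)/Z_k .
$$

Let $\sigma$ be the largest Euclidean norm of a row of $S$, and let $\psi_*$ be the positive unit leading eigenvector of $S$. Define

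$$
d=\sigma^{-2},\qquad n_*=\|\psi_*\|_\infty^{-2}.
$$

Because $\psi_*=S\psi_*\le\sigma$, we have $1\le d\le n_*\le n$. There are two main examples.

- If $S=A/\Lambda$, then $\pi_k$ is uniform and $d=\Lambda^2/\Delta$. For regular networks, $n_*=n$.
- If $S(x,y)=A(x,y)/\sqrt{\deg x\deg y}$, then $d$ is at least the minimum degree. Accepting a sample from $\pi_k$ with probability $\sqrt{\deg x_k/(n\deg x_1)}\ge1/n$ gives a simple random walk from a uniform node, conditioned to be a path.

For $W\subseteq V$ and $z\in(0,\infty)^W$, let $\lambda_W(z)$ be the norm of the matrix $(\sqrt{z_x}S(x,y)\sqrt{z_y})_{x,y\in W}$. Define

$$
H(z)=\sum_{v:\,z_v>0}(z_v-1-\log z_v),\qquad \Psi(W,j)=\inf_z\big[j\log\lambda_W(z)+H(z)\big],\qquad \Psi_k=\Psi(V,k).
$$

Taking $z\equiv1$ shows that $\Psi(W,j)\le0$.

Fix $\eta\in(0,1/2]$, and let $\rho=\lceil(4/\eta)\log n\rceil$. A node $x$ is *central in $W$* if the restriction of $S$ to the ball of radius $\rho$ about $x$ in $G[W]$ has norm greater than $1-\eta$. For $D\ge1$, the network is *$(k,D)$-cohesive* if, whenever $|V\setminus W|\le k$, any two nodes that are central in $W$ are within distance $D$ in $G[W]$. Each of the following conditions suffices.

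**(a)** Every such $G[W]$ has diameter at most $D$.

**(b)** The second-largest eigenvalue of $S$ is at most $1-\eta$, and $D=2\rho+1$. Indeed, if the two balls were disjoint and nonadjacent, then their leading eigenvectors would span a two-dimensional space on which the Rayleigh quotient exceeds $1-\eta$.

In Appendices A–E, constants depend only on $\eta$, and $C$ can change from line to line. Our samplers use exact real arithmetic, including exponentials and logarithms, at unit cost.

### A.2. Statements of the results

**Theorem A.1 (Counting law and exact sampling).** *Let $2\le k\le\eta n_*/8$.*

**(i)** *For every network, there is a polynomial-time randomized algorithm that computes a number $U$ with*
$$\log U\le\Psi_k+C\big(k\sqrt{(\log n)/d}+\log n\big),$$
*outputs each $k$-path $\mathbf x$ with probability exactly $S(\mathbf x)/U$, and otherwise fails. In particular, $Z_k\le U$.*

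**(ii)** *There is a constant $C_0$ such that, if the network is $(k,D)$-cohesive and $d\ge C_0D\log n$, then*
$$|\log Z_k-\Psi_k|\le C\mathcal E,\qquad \mathcal E=k\sqrt{D(\log n)/d}+D\log n .$$
*Consequently, repeating the algorithm gives an exact sample from $\pi_k$ in expected time $e^{C\mathcal E}$. In time $\epsilon^{-2}e^{C\mathcal E}$, it gives a $(1\pm\epsilon)$-approximation of $Z_k$ with probability at least $3/4$.*

**(iii)** *Under the hypotheses of (ii), let $z$ be the minimizer in $\Psi_k$. For $\emptyset\ne X\subseteq V$ and $0\le t\le|X|$,*
$$\pi_k\Big(\Big|\#\{i:x_i\in X\}-\sum_{v\in X}(1-z_v)\Big|\ge t\Big)\le2\exp\Big(C\mathcal E-\frac{t^2}{2|X|}\Big).$$

**Theorem A.2 (Polynomial time with a spectral gap).** *There is a constant $c>0$ with the following property. Suppose that every eigenvalue of $S$ except the leading one has modulus at most $1-\eta$ and that $k+\log n\le cd$. Then one can sample exactly from $\pi_k$ in expected time $n^C$, and $|\log Z_k-\Psi_k|\le C\log n$.*

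The *randomized Satisfiability Hypothesis* states that there is no $\epsilon>0$ for which a randomized algorithm decides 3SAT instances of size $s$ in time $2^{O(s^{1-\epsilon})}$. We do not use the Exponential Time Hypothesis, whose recent refutations leave this weaker hypothesis open [8].

**Theorem A.3 (Hardness).** *Fix $\alpha\in(1/2,1]$ and $c\in(0,1/8]$. Consider $d$-regular networks, with $S=A/d$, that satisfy $n\le d^2$, $cd^\alpha/2\le k\le cd^\alpha$, and condition (a) with $D=5$.*

**(i)** *For some $c'>0$, it is NP-hard to approximate $\log Z_k$ to within $c'k\sqrt{(\log n)/d}$.*

**(ii)** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples within total variation distance $1/2$ of $\pi_k$.*

**(iii)** *Under the randomized Satisfiability Hypothesis, no algorithm does so in time $\exp((k/\sqrt d)^{1-\epsilon})\,n^{O(1)}$ for any $\epsilon>0$.*

## Appendix B. The convex program

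Let $F$ be a symmetric nonnegative matrix that is supported on the edges of $G[W]$, with row sums $v_x$ and total mass $j>0$. Evaluating the Rayleigh quotient at $\sqrt{v/j}$ and applying Jensen's inequality gives

$$
j\log\lambda_W(z)\ge\sum_{x,y}F(x,y)\log\frac{S(x,y)\sqrt{v_xz_x\,v_yz_y}}{F(x,y)} .\tag{1}
$$

For a regular network, a constant $F$ gives $\log\lambda_V(z)\ge n^{-1}\sum_v\log z_v$, with equality for constant $z$. The minimizer is therefore $z\equiv1-k/n$. For $k\le n/2$, we obtain

$$\Psi_k=-k-(n-k)\log(1-k/n)=\sum_{i<k}\log(1-i/n)+O(1),$$

which gives the formula for regular networks in the main text.

**Proposition B.1.** *Let $W=V\setminus B$ and $j\ge0$, with $|B|+j\le n_*/4$. The infimum in $\Psi(W,j)$ is attained at some $z\in(0,1]^W$. Let $M=(\sqrt{z_x}S(x,y)\sqrt{z_y})_{x,y\in W}$, $\lambda=\|M\|$, and $u=1-z$. There is a nonnegative unit vector $\psi$ with $M\psi=\lambda\psi$ such that*

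$$
u=j\psi^2,\qquad \lambda\ge1-\frac{2(|B|+j)}{n_*}\ge\frac12,\qquad \psi^2\le\frac{4z}{d},\qquad z\ge\frac1{2n}.\tag{2}
$$

*Proof.* Write $z=e^{-\varphi}$. The matrix $\psi_*(x)S(x,y)\psi_*(y)$ has mass at least $1-2|B|/n_*\ge1/2$ on $W\times W$. After we rescale this restriction to have mass $j$, its row sums are at most $2j/n_*\le1/2$. By (1), $j\log\lambda_W(z)\ge\text{const}-\|\varphi\|_1/2$. Because $H(z)\ge\|\varphi\|_1-n$, a minimizer exists.

The derivative of the objective function in a direction $g$ is $\max_\psi\langle u-j\psi^2,g\rangle$, where the maximum is over unit leading eigenvectors of $M$. At a minimizer, this is nonnegative for every $g$, so $u$ is in the convex hull of the vectors $j\psi^2$. These vectors already form a convex set, because the leading eigenspace has a basis of nonnegative vectors with disjoint supports. Therefore, $u=j\psi^2\ge0$.

Set $z=0$ on $B$, so that $\sum_{v\in V}(1-z_v)=|B|+j$. Using the test vector $\psi_*$ and the inequality $\sqrt{z_xz_y}\ge z_x+z_y-1$ gives the bound on $\lambda$. The eigenvalue equation gives $\psi_v\le\sqrt{z_v}\,\sigma/\lambda$. Finally, $1-z_v\le4jz_v/d\le nz_v$. ∎

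We call $(z,\psi,\lambda)$ the *solution* for $(W,j)$. The function $\log\lambda_W(e^{-\varphi})$ is convex [22], and $H(e^{-\varphi})$ is $(2n)^{-1}$-strongly convex on $[0,\log 2n]^W$. The ellipsoid method thus computes $\log z$ to any inverse-polynomial accuracy in polynomial time.

The next estimate holds for every small set of deleted nodes.

**Proposition B.2.** *In the setting of Proposition B.1, let $\Gamma\subseteq W$ have $m$ nodes, where $1\le m\le\min\{j/4,d/8\}$. Then*

$$
\Psi(W\setminus\Gamma,j-m)\ge\Psi(W,j)-m\log\lambda+\sum_{v\in\Gamma}\log z_v-\frac{58m^2}{d}.
$$

*Proof.* The matrix $F(x,y)=\sqrt{u_xz_x}\,S(x,y)\sqrt{u_yz_y}/\lambda$ has row sums $u_x$. Let $W'=W\setminus\Gamma$. For $x\in W'$, let $o_x=\sum_{y\in\Gamma}F(x,y)$. We have $\sum_xo_x\le u(\Gamma):=\sum_{v\in\Gamma}u_v\le m$.

The mass of $F$ on $W'\times W'$ is between $j-2m$ and $j$. Multiply this restriction by the number $a$ that makes its mass $j-m$. Then $|a-1|\le2m/j\le1/2$, and the new row sums are $u'_x=a(u_x-o_x)$. By (2), $(a-1)u_x\le8mz_x/d\le z_x$. Therefore, $s_x:=1-u'_x\ge0$.

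For any $z'\in(0,\infty)^{W'}$, inequality (1) gives

$$
(j-m)\log\lambda_{W'}(z')\ge(j-m)\log\lambda+\sum_{x\in W'}u'_x\Big(\log\frac{u'_x}{au_x}+\log\frac{z'_x}{z_x}\Big).
$$

We have $u'_x\log(u'_x/(au_x))\ge u'_x-au_x=-ao_x$. By minimizing over $z'_x$, we also have

$$
\begin{aligned}
u'_x\log\frac{z'_x}{z_x}+z'_x-1-\log z'_x&\ge z_x-1-\log z_x-\Big(s_x\log\frac{s_x}{z_x}-s_x+z_x\Big)\\
&\ge z_x-1-\log z_x-\frac{(u_x-u'_x)^2}{z_x}.
\end{aligned}
$$

The nodes of $\Gamma$ contribute $-u(\Gamma)-\sum_{\Gamma}\log z_v$ to $H(z)$. Summing over $x$ thus proves the desired inequality with the error term

$$
(a-1)\,u(\Gamma)+\sum_{x\in W'}\frac{(u_x-u'_x)^2}{z_x}.
$$

By (2), the first summand is at most $8m^2/d$ and $\sum_xu_x^2/z_x\le4j^2/d$. Additionally, $o_x/\sqrt{z_x}\le2\sum_{y\in\Gamma}S(x,y)$, so $\sum_xo_x^2/z_x\le4m^2/d$. The second summand is therefore at most

$$2(a-1)^2\cdot\frac{4j^2}{d}+2a^2\cdot\frac{4m^2}{d}\le\frac{50m^2}{d}.\qquad∎$$

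## Appendix C. Algorithm for exact path sampling

### C.1. Algorithm overview and statement

Up to the end of the proof of Proposition C.1, we allow $S$ to be any symmetric nonnegative matrix with no zero row, with $\|S\|\le3$, and with row norms at most $\sigma$, where $\sigma\ge n^{-1/2}$. Fix $k\le n$, a vector $z\in(0,1]^V$, and a number $\lambda\ge\max\{1/2,\lambda_V(z)\}$. Let $\theta=\sqrt{\log n}$ and $\kappa=16\theta\sigma$.

We first construct a substitute for the leading eigenvector that tolerates fluctuations of the node weights. For $f\ge0$, define

$$
Tf(x)=\sum_yS(x,y)z_yf(y)+8\theta\Big(\sum_yS(x,y)^2f(y)^2\Big)^{1/2}.
$$

The map $T$ is subadditive and positively homogeneous. Because $S$ is symmetric, its second term has norm at most $\kappa\|f\|/2$. Therefore,

$$
\|\sqrt z\,Tf\|\le\lambda\|\sqrt zf\|+\tfrac\kappa2\|f\|,\qquad\|Tf\|\le3\|\sqrt zf\|+\tfrac\kappa2\|f\|.
$$

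It follows that $T$ multiplies the norm $\|\sqrt zf\|+\kappa\|f\|$ by at most $\lambda+3\kappa$. In particular, $\|T^i\mathbf 1\|\le2n(\lambda+3\kappa)^i$. Let

$$
\mu=(1+1/k)(\lambda+3\kappa),\qquad I=\lceil2k\log 2n\rceil,\qquad w=\sum_{i=0}^{I-1}\mu^{-i}T^i\mathbf 1 .
$$

Because $\mu^{-I}T^I\mathbf 1\le\mathbf 1$, we obtain

$$
Tw\le\mu w,\qquad w\ge1,\qquad\|w\|_1\le4n^3.\tag{3}
$$

Let $U=\|w\|_1\,\mu^{k-1}e^{H(z)+1}$. Then

$$
\log U\le k\log\lambda+H(z)+96\,k\sigma\sqrt{\log n}+C\log n.\tag{4}
$$

The algorithm maintains weights $\zeta\in[0,1]^V$ that vanish exactly on the visited nodes. Let $a_x(y)=S(x,y)w(y)$ and $b_x=\theta a_x/\|a_x\|$. Define

$$
\Theta_x(\zeta)=\exp\Big(\langle b_x,\zeta-z\rangle+2\sum_{v:\,\zeta_v>0}b_x(v)^2(1-\zeta_v)-4\theta^2\Big),\qquad J_x(v)=\frac{b_x(v)\zeta_v}{1+b_x(v)\zeta_v},
$$

and let $\Theta=\sum_x\Theta_x$. The quantity $\Theta_x$ detects an excess of weight in the neighborhood of $x$.

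> **Algorithm PG (Path growth).**
>
> 1. Draw $x_1$ with probability $w(x_1)/\|w\|_1$. Set $\zeta\leftarrow z$, and then set $\zeta_{x_1}\leftarrow0$.
> 2. For $t=1,\dots,k-1$:
>    - Let $g(v)=\zeta_v+(k-t-1)\sum_x\Theta_x(\zeta)J_x(v)$.
>    - Draw $x_{t+1}$ from the distribution $q(v)\propto a_{x_t}(v)\,\zeta_v\,e^{-g(v)}$. Fail if all of these numbers are $0$.
>    - Set $\zeta_v\leftarrow\min\{1,\zeta_v(1+q(v))\}$ for all $v$, and then set $\zeta_{x_{t+1}}\leftarrow0$.
> 3. Let $P(\mathbf x)$ be the product of the probabilities of the $k$ draws. Output $\mathbf x$ with probability $S(\mathbf x)/(U\,P(\mathbf x))$, and otherwise fail.

### C.2. Guarantees

**Proposition C.1.** *Every $k$-path satisfies $S(\mathbf x)\le U\,P(\mathbf x)$.*

*Proof.* Every $k$-path has $P(\mathbf x)>0$. After $t$ nodes have been drawn, let $\Phi_t=H(\zeta)+(k-t)\Theta(\zeta)$. At $t=1$, each $\Theta_x$ is at most $n^{-2}$, so $\Phi_1\le H(z)+1$. Additionally, $\Phi_k\ge0$. We claim that every step from $x=x_t$ to $y=x_{t+1}$ satisfies

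$$
\log\frac{S(x,y)w(y)}{q(y)}+\Phi_{t+1}-\Phi_t\le\log(\mu\,w(x)).\tag{5}
$$

Summing (5) over $t$ and using $w\ge1$ proves the proposition.

Let $\zeta'$ denote the updated weights. The term of $H$ at $y$ disappears. The term at any other unvisited node $v$ increases by at most $-q(v)(1-\zeta_v)+q(v)^2/2$, as truncation at $1$ can only reduce it. Therefore,

$$
H(\zeta')-H(\zeta)\le\log\zeta_y-\zeta_y+\langle q,\zeta\rangle+\tfrac32\|q\|_\infty.\tag{6}
$$

Fix a node $x'$, and write $\beta=b_{x'}\zeta$ and $J=J_{x'}$. The change at $y$ multiplies $\Theta_{x'}$ by at most $e^{-\beta_y}\le1-J(y)$. The change at $v\ne y$ raises the exponent by

$$
(\zeta'_v-\zeta_v)\big(b_{x'}(v)-2b_{x'}(v)^2\big)\le q(v)(\beta_v-2\beta_v^2)_+\le q(v)\log(1+J(v)).
$$

The last step uses $\log(1+J)\ge J/(1+J)=\beta/(1+2\beta)$. By Jensen's inequality,

$$
\Theta_{x'}(\zeta')\le\Theta_{x'}(\zeta)(1-J(y))(1+\langle q,J\rangle)\le\Theta_{x'}(\zeta)\big(1-J(y)+\langle q,J\rangle\big).\tag{7}
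$$

Combining (6) and (7) gives

$$
\Phi_{t+1}-\Phi_t\le\log\zeta_y-g(y)+\langle q,g\rangle+\tfrac32\|q\|_\infty-\Theta(\zeta).
$$

By the choice of $q$, the quantity $\log(a_x(v)\zeta_v/q(v))-g(v)$ is constant on the support of $q$. Its value at $y$ thus equals its mean under $q$. Consequently, the left-hand side of (5) is at most

$$
\sum_vq(v)\log\frac{a_x(v)\zeta_v}{q(v)}+\tfrac32\|q\|_\infty-\Theta(\zeta)\le\log\big(\langle a_x,\zeta\rangle+4\|a_x\|\big)-\Theta(\zeta).
$$

To obtain this inequality, we multiply $a_x(v)\zeta_v$ by $e^{3/2}<5$ at one node that maximizes $q$ and then apply Jensen's inequality.

The definition of $\Theta_x$ implies that $\langle b_x,\zeta-z\rangle\le4\theta^2+\log\Theta_x\le4\theta^2+\Theta$. Because $\theta\ge1$, it follows that

$$
\langle a_x,\zeta\rangle+4\|a_x\|\le\langle a_x,z\rangle+(8\theta+\Theta)\|a_x\|\le(1+\Theta)\,Tw(x)\le e^{\Theta}\mu\,w(x).
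$$

This proves (5). ∎

**Proof of Theorem A.1(i).** Compute $z\in(0,1]^V$ such that each $\log z_v$ is within $1/n$ of its value in the solution for $(V,k)$. Let $\lambda=\max\{1/2,\lambda_V(z)\}$. By (2), $k\log\lambda+H(z)\le\Psi_k+2$. The claim now follows from (4) and Proposition C.1. ∎

## Appendix D. The lower bound for cohesive networks

We build paths from segments of length about $\sqrt{dD\log n}$. Before each segment, we move to a region that the current solution favors. We repeatedly use the following fact. If $K$ is nonnegative and $\|K\|\le1$, then the $t$-step walks from any node have total $K$-weight at most $\sqrt n$.

### D.1. Growing one segment

**Proposition D.1.** *Let $K$ be a symmetric nonnegative matrix on a subset of $V$, with zero diagonal, $\|K\|\le1$, and row norms at most $2\sigma$. Let $2\le\ell\le d/128$. The $\ell$-step paths from a node $v$ have total $K$-weight at least*

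$$
e^{-128\ell^2/d}\,\|K^{2\ell}e_v\|-\ell\sqrt n\,2^{-\ell}.
$$

*Proof.* For a node set $X$ and $x\in X$, let $R_r(X,x)=\|K_X^re_x\|$, where $K_X$ is the restriction of $K$ to $X$. We claim that, for $2\le r\le2\ell$,

$$
\sum_{y\in X\setminus\{x\}}K(x,y)\,R_{r-1}(X\setminus\{x\},y)\ge(1-32r/d)\,R_r(X,x)-2^{-r}.\tag{8}
$$

By the triangle inequality, the square of the left-hand side is at least the weight of the closed $2r$-step walks at $x$ in $X$ that have no intermediate visit to $x$. With $p_i=K_X^i(x,x)$, this weight is at least $p_{2r}-\sum_{i=2}^{2r-2}p_ip_{2r-i}$.

Let $\nu$ be the spectral measure of $K_X$ at $x$, multiplied by $t^2$. Its mass is $p_2\le4/d$. Chebyshev's integral inequality gives

$$
p_ip_{2r-i}\le\int|t|^{i-2}\,\mathrm d\nu\int|t|^{2r-i-2}\,\mathrm d\nu\le p_2\,p_{2r-2}.
$$

Because $t^{2r-2}\le4t^{2r}+4^{1-r}$, we have $p_{2r-2}\le4p_{2r}+4^{1-r}$. The weight above is therefore at least $(1-32r/d)p_{2r}-4^{-r}$. Since $p_{2r}=R_r(X,x)^2$, this proves (8).

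Let $Y_t$ be the sum of $K(\gamma)R_{2\ell-t}(X_\gamma,x_t)$ over the paths $\gamma=(v=x_0,\dots,x_t)$, where $X_\gamma$ is the index set of $K$ without $x_0,\dots,x_{t-1}$. For $t<\ell$, inequality (8) gives $Y_{t+1}\ge(1-64\ell/d)Y_t-\sqrt n\,2^{-\ell}$. We iterate this inequality and use $R_\ell\le1$. ∎

### D.2. Joining segments

Assume the hypotheses of Theorem A.1(ii). Let $b=D\log n$, and let $\ell$ be the least multiple of $2\rho$ that is at least $\sqrt{bd}$. If $C_0$ is large, then

$$
\sqrt{C_0}\,b\le\ell\le2d/\sqrt{C_0},\qquad \ell^2/d\le4b.\tag{9}
$$

For a path $\gamma$, let $\gamma^\circ$ denote the set of all of its nodes except the last one.

**Proposition D.2.** *Let $W=V\setminus B$, where $|B|\le k$, $j\ge8\ell$, and $|B|+j\le\eta n_*/4$. Let $x$ be central in $W$. There are an integer $m\in[\ell/2,2\ell]$ and a family of $m$-step paths $\gamma$ in $W$ from $x$, each of which ends at a node that is central in $W\setminus\gamma^\circ$, such that*

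$$
\sum_\gamma S(\gamma)\,e^{\Psi(W\setminus\gamma^\circ,\,j-m)}\ge e^{\Psi(W,j)-Cb}.
$$

*Proof.* Take the solution for $(W,j)$, and let $K=M/\lambda$. By (2), $\lambda\ge1-\eta/2$. If a node is not central in a set $X\subseteq W$, then the $\rho$-step walks from it in $X$ have total $K$-weight at most

$$
\sqrt n\,\big((1-\eta)/\lambda\big)^\rho\le\sqrt n\,(1-\eta/2)^\rho<1/n.\tag{10}
$$

Let $y$ maximize $\psi$. The $\rho$-step walks from $y$ have total weight at least $(K^\rho\psi)(y)=\psi(y)\ge n^{-1/2}$, so $y$ is central in $W$. By cohesion, $G[W]$ has a path $x=v_0,\dots,v_p=y$ with $p\le D$.

We follow only part of this path. Choose $i$ to maximize $\psi(v_i)n^{-i}$. Let $v=v_i$ and $X=W\setminus\{v_0,\dots,v_{i-1}\}$. Then

$$\psi(v)\ge n^{-D-1/2},\qquad \sum_{i'<i}\psi(v_{i'})\le\frac{\psi(v)}{n-1}.$$

Expand $\psi(v)=(K^{2\ell}\psi)(v)$ as a sum over walks. The walks that are at $v_{i'}$ at a given time contribute at most $\psi(v_{i'})$. The walks that leave $X$ thus contribute at most $2\ell\psi(v)/(n-1)\le\psi(v)/2$. Therefore, $\|K_X^{2\ell}e_v\|\ge\psi(v)/2\ge e^{-2b}$. By Proposition D.1 and (9), the $\ell$-step paths from $v$ in $X$ have total $K$-weight at least $e^{-515b}$.

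We inspect these paths at the times $t=\ell/2,\ell/2+\rho,\dots,\ell-\rho$. A path *passes* at time $t$ if its current node is central in the set that we obtain from $X$ by deleting its earlier nodes. By (10), the paths that never pass have total weight at most $\sqrt n\,n^{-\ell/(2\rho)}$. If $C_0$ is large, this is at most $e^{-515b}/2$. Consequently, for some $t$, the $t$-step paths from $v$ in $X$ that pass at time $t$ have total weight at least $e^{-515b}/(2\ell\sqrt n)$.

Prepend $(v_0,\dots,v_i)$ to these paths, and let $m=i+t$. By (2), every edge has $K$-weight at least $1/(2n^2)$. The resulting family thus satisfies $\sum_\gamma K(\gamma)\ge e^{-Cb}$. If $\gamma$ ends at $x'$, then

$$
S(\gamma)\,\lambda^{-m}\prod_{v'\in\gamma^\circ}z_{v'}=K(\gamma)\sqrt{z_x/z_{x'}}\ge K(\gamma)/\sqrt{2n}.
$$

We apply Proposition B.2 with $\Gamma=\gamma^\circ$ and sum over $\gamma$. ∎

**Proof of Theorem A.1(ii).** Part (i) gives the upper bound. For the lower bound, let $k^+=k+8\ell$. By (9), $k^+\le\eta n_*/4$. Give an $i$-step path $\gamma$ the *value* $S(\gamma)\exp\Psi(V\setminus\gamma^\circ,k^+-i)$.

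Start from a single node that is central in $V$. (The preceding proof shows that one exists.) In each round, replace every path with fewer than $k$ nodes by its extensions from Proposition D.2. The paths remain distinct, and each round multiplies their total value by at least $e^{-Cb}$. After at most $2k/\ell+1$ rounds, every path has between $k$ and $k+2\ell$ nodes.

The value of a path is at most its weight, because $\Psi\le0$. For each $i\ge k$, the $i$-paths have total weight at most $\sqrt n\,Z_k$. Therefore,

$$
\log(n^{3/2}Z_k)\ge\Psi(V,k^+)-Cb\,(2k/\ell+1)\ge\Psi(V,k^+)-C\mathcal E.
$$

Using the solution for $(V,k^+)$ as a candidate in $\Psi_k$, we obtain

$$
\Psi(V,k^+)\ge\Psi_k+8\ell\log(1-2k^+/n_*)\ge\Psi_k-32\ell k^+/d\ge\Psi_k-C\mathcal E.
$$

This proves the lower bound. Each trial of Algorithm PG succeeds with probability $Z_k/U\ge e^{-C\mathcal E}$, and the frequency of successes estimates $Z_k/U$. ∎

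**Proof of Theorem A.1(iii).** Take the solution for $(V,k)$. For $f\in[-1,1]^V$, let $S^f(x,y)=e^{f_x/2}S(x,y)e^{f_y/2}$ and $z^f=\min\{1,ze^{-f}\}$. The matrix $S^f$ has norm at most $3$ and row norms at most $3\sigma$. After we scale it by $\sqrt{z^f}$ on both sides, it is entrywise at most $M$.

The function that equals $e^{-\varphi}-1+\varphi$ for $\varphi\ge0$ and $0$ for $\varphi<0$ has a $1$-Lipschitz derivative. Therefore, $H(z^f)\le H(z)+\langle u,f\rangle+\|f\|^2/2$. Apply Proposition C.1 and (4) to $S^f$ and $z^f$, and divide by the lower bound on $Z_k$ from (ii). This gives

$$
\mathbb E_{\pi_k}\exp\sum_{i=1}^kf(x_i)\le\exp\big(\langle u,f\rangle+\|f\|^2/2+C\mathcal E\big).
$$

We take $f=\pm(t/|X|)\mathbf 1_X$ and use Markov's inequality. ∎

## Appendix E. Networks with a spectral gap

Assume the hypotheses of Theorem A.2, and let $\tau=(k+\log n)/d\le c$. Add $\varepsilon=n^{-6}$ to every off-diagonal entry of $S$, and rescale the result to have norm $1$. The resulting matrix $\widetilde S$ has row norms at most $2\sigma$ and second singular value at most $1-\eta/2$. Proposition B.1 does not use the lower bound on the entries of $S$, so it applies to $\widetilde S$. In this appendix, all solutions refer to $\widetilde S$, and we write $\widetilde\Psi$ for their values.

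Consider the solution for $(W,j)$, where $|V\setminus W|+j=k$. By (2), we have $\psi\le C\sigma$, $u\le C\tau$, and $\lambda\ge1-C\tau$. The second singular value of $M$ is at most $1-\eta/2$. Let $\chi=\sqrt z\,\psi$ on $W$, and let $\chi=0$ elsewhere. For $x\in V$, define

$$
f(x)=\frac{(\widetilde S\chi)(x)}{\lambda},\qquad Q(x,v)=\frac{\widetilde S(x,v)\chi_v}{\lambda f(x)}.
$$

Then $Q$ is a stochastic kernel and $\varepsilon/4\le f\le1$. On $W$, we have $f=\psi/\sqrt z$, $\chi=zf$, and $Q(x,v)=M(x,v)\psi_v/(\lambda\psi_x)$.

**Proposition E.1.** *Let $j\ge1$ and $y\in W$. Use primes for the quantities that are associated with $(W',j-1)$, where $W'=W\setminus\{y\}$. Then*

$$
\Big|\frac{f'(y)}{f(y)}-1\Big|\le\frac{C\log n}{d},\qquad\Big|\widetilde\Psi(W',j-1)-\widetilde\Psi(W,j)-\log\frac{z_y}{\lambda}\Big|\le\frac{C\log n}{d}.
$$

*Proof.* All vector norms in this proof are over $W'$. We first compare the two solutions in norm. Let $\delta=\|\psi'-\psi\|$ and $\omega=\tau\delta+\sigma^2$. On $W'$, we have $z-z'=(j-1)(\psi'+\psi)(\psi'-\psi)-\psi^2$, so $\sigma\|z'-z\|\le C\omega$. The vector $\xi=\chi/\sqrt{z'}$ on $W'$ satisfies

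$$
M'\xi=\lambda\,(z'/z)\,\xi-\chi_y\sqrt{z'}\,\widetilde S(\cdot,y).
$$

Therefore, $\|M'\xi-\lambda\xi\|\le C\omega$. Additionally, $\|\xi-\psi\|\le C\omega$.

All eigenvalues of $M'$ other than $\lambda'$ are at distance at least $\eta/4$ from $\lambda$. The components of $\xi$ and $\psi$ that are orthogonal to $\psi'$ thus have norms at most $C\omega$. Because $\|\psi\|^2=1-\psi_y^2$ and $\langle\psi,\psi'\rangle\ge0$, it follows that $\delta\le C\omega$. For small $c$, this gives $\delta\le C\sigma^2$. With $R=f'/f$, we conclude that

$$
\|z'-z\|\le C\sigma,\qquad|\lambda'-\lambda|\le C\sigma^2,\qquad\|\psi(R-1)\|\le C\sigma^2.\tag{11}
$$

We now bound $Y=|R-1|$ at $y$. On $W'$, let $\tilde u=(j-1)\psi^2\le z$. The identity $1/z'=1+(j-1)f'^2$ gives

$$
\frac{\chi'}{\chi}-1=\frac{R}{z+\tilde uR^2}-1=\frac{(R-1)(z-\tilde uR)+\psi^2R}{z+\tilde uR^2}.
$$

Because $|z-\tilde uR|\le z+\tilde uR^2$, we obtain $|\chi'/\chi-1|\le Y+C\sigma^2(1+Y)$. For $x\in W$, we have $R(x)=(\lambda/\lambda')\sum_{v\in W'}Q(x,v)\chi'_v/\chi_v$. With $Y^\circ=Y\mathbf 1_{W'}$, it follows that

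$$
Y\le(1+C\sigma^2)\,QY^\circ+2Q(\cdot,y)+C\sigma^2\quad\text{on }W.\tag{12}
$$

We have $Q(y,y)=0$ and $Q^i(y,y)=M^i(y,y)/\lambda^i\le C\sigma^2$ for $i\ge2$. The spectral gap gives

$$Q^LY^\circ(y)\le\|\psi Y^\circ\|\,\big(1+(1-\eta/4)^L/\psi_y\big).$$

Because $\psi_y\ge\varepsilon/8$, this is at most $C\sigma^2$ for some $L=O(\log n)$. Iterating (12) a total of $L$ times yields $Y(y)\le C\sigma^2\log n$, which is the first claim.

Computing $\langle\chi',\widetilde S\chi\rangle$ in two ways gives $\lambda\sum_{W'}\psi^2Rz'/z=\lambda'\sum_W\psi^2R$. By (11) and the first claim,

$$
\frac{\lambda'}{\lambda}-1=\sum_{W'}\psi^2\,\frac{z'-z}{z}-\psi_y^2+O(\sigma^4\log n).
$$

Multiplying by $j\le d$ and expanding $H$ to first order gives

$$
\begin{aligned}
j\log\frac{\lambda'}{\lambda}&=\sum_{W'}\frac{u(z'-z)}{z}-u_y+O(\sigma^2\log n),\\
H(z')-H(z)&=-\sum_{W'}\frac{u(z'-z)}{z}+u_y+\log z_y+O(\sigma^2).
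\end{aligned}
$$

We add these equations and subtract $\log\lambda'=\log\lambda+O(\sigma^2)$ to obtain the second claim. ∎

**Proof of Theorem A.2.** Use the subscript $t$ for the solution for $(V\setminus\{x_1,\dots,x_t\},k-t)$. Draw $x_1$ from $\psi_0^2$, and draw $x_{t+1}$ from $Q_t(x_t,\cdot)$. A sequence $\mathbf x$ of $k$ distinct nodes has probability

$$
P(\mathbf x)=\widetilde S(\mathbf x)\,\lambda_0f_0(x_1)f_k(x_k)\prod_{t=0}^{k-1}\frac{z_t(x_{t+1})}{\lambda_t}\cdot\frac{f_t(x_{t+1})}{f_{t+1}(x_{t+1})}.
$$

By Proposition E.1 and telescoping, there is a constant $C_1$ such that every such sequence satisfies

$$
n^{-C_1}\le\frac{\widetilde S(\mathbf x)\,e^{-\widetilde\Psi_k}}{P(\mathbf x)}\le n^{C_1}.\tag{13}
$$

We next show that the sequence is usually a path of $G$. Let $m_t=\mathbb E[1/f_t(x_t)]$. Given the first $t$ nodes, an $i$-step continuation $\gamma$ has probability at most $(1+C\tau)^i\,\widetilde S(\gamma)f_{t+i}(x_{t+i})/f_t(x_t)$. Moreover,

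$$
\sum_\gamma\widetilde S(\gamma)\le(1+C\tau)^i\big\langle\sqrt{z_t}\,\widetilde S(x_t,\cdot),M_t^{i-1}\mathbf 1\big\rangle\le(1+C\tau)^i\sqrt n\,\big(f_t(x_t)+e^{-\eta(i-1)/2}\big).
$$

For small $c$, it follows that

$$m_{t+i}\le e^{\eta i/4}\sqrt n\,\big(1+e^{-\eta(i-1)/2}m_t\big).$$

Let $L'=2+\lceil(8/\eta)\log n\rceil$. Because $m_1\le2\sqrt n$, we have $m_t\le6n^3$ for $t\le L'+1$. We also have $m_{t+L'}\le2n^{5/2}+m_t/2$. Therefore, $m_t\le6n^3$ for all $t$. The step from $x_t$ uses a nonedge of $G$ with conditional probability at most $2\varepsilon\sqrt n/f_t(x_t)$. The probability of ever using a nonedge is thus at most $12n^{-3/2}\le1/2$.

On paths of $G$, the weights $S(\mathbf x)$ and $\widetilde S(\mathbf x)$ differ by a factor of at most $2$. Accept $\mathbf x$ with probability $n^{-C_1}S(\mathbf x)e^{-\widetilde\Psi_k}/(2P(\mathbf x))$. An accepted sequence has distribution $\pi_k$, and the acceptance probability is at least $n^{-2C_1}/8$.

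It suffices to compute the probabilities of the draws with relative error $1/n$ and $\widetilde\Psi_k$ with additive error $1$, which takes polynomial time. If we use the probabilities of the actual draws in the acceptance step, then these errors only change $C_1$ and the sampler remains exact.

Finally, summing (13) over the paths of $G$ gives $|\log Z_k-\widetilde\Psi_k|\le C\log n$. By (2) and the bound $\|S-\widetilde S\|\le2\varepsilon n$, we have $|\Psi_k-\widetilde\Psi_k|\le1$. ∎

## Appendix F. Hardness

We use the following known result. It combines Dinur's PCP theorem with nearly linear length [23] and the linear-size reductions of Papadimitriou and Yannakakis [24, 25] to the traveling-salesman problem with distances $1$ and $2$ (see also [26]).

> There are constants $\gamma_0>0$ and $\Delta_0$ and a polynomial-time map from 3SAT instances of size $s$ to graphs $X$ with $N\le s(\log s)^{O(1)}$ nodes and maximum degree at most $\Delta_0$ that has the following property. If the instance is satisfiable, then $X$ has a Hamiltonian path. Otherwise, one cannot partition the nodes of $X$ into fewer than $\gamma_0N$ paths.

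We may assume that $N$ is large. In this appendix, constants can depend on $\alpha$ and $c$.

### F.1. The network

Add a clique of $h=\lceil\sqrt N\rceil$ *hubs* to $X$. Join each original node to one hub, with at most $h$ original nodes per hub. The resulting graph $X^+$ has diameter at most $3$. Its hubs have degree at most $2h$, and its original nodes have degree at most $\Delta_0+1$.

Let $\ell=\lceil\sqrt{2d\log d}\,\rceil$, where $d$ is the least even integer for which $N\ell\le cd^\alpha$. Let $k=N\ell$. Then $k\ge cd^\alpha/2$ and $N^2\le d\le N^{O(1)}$.

Replace each node $i$ of $X^+$ by a *community* $\{i\}\times\{1,\dots,d\}$. Inside this community, place a regular graph of degree $d-\deg_{X^+}(i)$. (One exists because $d$ is even.) For each edge $ij$ of $X^+$ and each label $a$, join $(i,a)$ to $(j,a)$. The resulting network $G$ is $d$-regular and has $n=(N+h)d\le d^2$ nodes.

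Delete at most $k\le d/8$ nodes, and consider two remaining nodes $(i,a)$ and $(j,a')$. All but at most $k+O(h)<d$ labels $a''$ satisfy the following conditions: no deleted node has label $a''$, the node $(i,a'')$ is adjacent to $(i,a)$, and the node $(j,a'')$ is adjacent to $(j,a')$. Such a label gives a route with at most $5$ edges. This verifies condition (a) with $D=5$.

### F.2. The paths of the network

Split a $k$-path into $m$ maximal runs inside communities. The runs trace an $m$-node walk in $X^+$. Let $N'$ be the number of distinct original nodes in this walk, and let $m'=m-N'$. The first visits to original nodes form at most $m'+1$ disjoint paths of $X$. Together with the unvisited nodes, they partition $X$ into at most $m'+1+N-N'$ paths. We call a $k$-path *bad* if this number is at least $\gamma_0N$. If the instance is unsatisfiable, then every $k$-path is bad.

Let $p=\ell^2/(2d)$, so $\log d\le p\le\log d+1$. Let $Z^*=e^{-pN}d^{-N/2}$.

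**Proposition F.1.** *The bad paths have total weight at most $Z^*d^{-\gamma_0N/6}$. If $X$ has a Hamiltonian path, then $Z_k\ge Z^*e^{-O(N)}$.*

*Proof.* Each $k$-path has weight $d^{1-k}$. Fix the walk in $X^+$ and the lengths of the runs, and let $t_i$ be the resulting number of nodes in community $i$. If $r$ nodes of a community have been used, then a step inside it has at most $d(1-r/d)$ choices. A step into it has at most $1\le2(1-r/d)$ choices. The corresponding paths thus have total weight at most

$$
2d^2\,(2/d)^m\exp\Big(-\sum_i\frac{t_i^2}{2d}\Big).
$$

We apply $t_i^2\ge2\ell t_i-\ell^2$ to each of the at most $N'+h$ visited communities. This gives $\sum_it_i^2/(2d)\ge p\,(2N-N'-h)$.

There are $\binom{k-1}{m-1}\le\ell^me^N$ choices of run lengths. At most $m'$ positions of the walk are hubs, so there are at most $(N+h)\,2^m(\Delta_0+1)^m(2h)^{m'}$ walks with given values of $N'$ and $m'$. Let $\beta=4(\Delta_0+1)\ell/d$. The total weight for these values is at most

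$$
e^{O(N)}\,e^{-pN}\beta^N\,(\beta d)^{-(N-N')}\,(2h\beta)^{m'}.
$$

Because $h=O(d^{1/4})$, both $(\beta d)^{-1}$ and $2h\beta$ are at most $d^{-1/5}$. Additionally, $\beta^N=d^{-N/2}e^{O(N\log\log d)}$. Summing over the pairs with $N-N'+m'\ge\gamma_0N-1$ proves the first claim.

For the second claim, follow a Hamiltonian path of $X$ and use $t_i=\ell+e_i$ nodes in its $i$th community, where $|e_i|\le\lfloor\sqrt d\rfloor$ and $\sum_ie_i=0$. A sum of independent uniform variables on a symmetric integer interval has its mode at $0$. There are thus at least $d^{N/2}e^{-O(N)}$ such vectors.

After $r$ nodes of a community have been used, a step inside it has at least $d-\Delta_0-r$ choices. Because $\ell^3\le d^2$, each vector contributes a weight of at least

$$d^{-N}\exp\Big(-\sum_i\frac{t_i^2}{2d}-O(N)\Big).$$

Finally, $\sum_it_i^2\le N\ell^2+Nd$. ∎

**Proof of Theorem A.3.** By Proposition F.1, the values of $\log Z_k$ for satisfiable and unsatisfiable instances lie on opposite sides of $\log Z^*-(\gamma_0/12)N\log d$, at distance $\Omega(N\log d)$ from it. Because $N\log d=\Theta(k\sqrt{(\log n)/d})$, this proves (i).

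Given a sampler, accept an instance if the sampler returns a $k$-path that is not bad. We never accept an unsatisfiable instance. By Proposition F.1, we accept a satisfiable instance with probability at least $1/2-o(1)$. This proves (ii).

Finally, $k/\sqrt d=O(N\sqrt{\log N})\le s(\log s)^{O(1)}$ and $n=s^{O(1)}$. A sampler as in (iii) would therefore decide 3SAT in randomized time $2^{O(s^{1-\epsilon/2})}$. ∎
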